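# Thresholding and Existence of Minimizers in Tomography with Truncated Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—An image is estimated from its Radon transform by minimizing a quadratic data term plus a truncated quadratic penalty on each difference between adjacent pixels. We determine the limit of this estimator as the grid is refined. The natural candidate is the Mumford–Shah functional, which in tomography was known to have minimizers only under additional bounds on the amplitude or on the geometry of the image.**

**We show that the true limit contains a further term, proportional to the mass of a measure that represents clouds of small intense spots. Its coefficient is a threshold, independent of the data, that the backprojected residual cannot exceed. Our main result is that this measure vanishes whenever the backprojected data have more than $2-\sqrt2$ derivatives in $L^2$. The unconstrained Mumford–Shah and Potts functionals then have minimizers, and the discrete estimates converge to them along subsequences. The exponent cannot be lowered: for nonnegative piecewise constant images, we construct data with every smaller degree of smoothness for which no minimizer exists.**

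***Index Terms*—Γ-convergence, inverse problems, Mumford–Shah functional, Potts model, Radon transform, relaxation, thresholding, weak membrane.**

## I. INTRODUCTION

We consider the estimation of an image $u$ on $\Omega=(0,1)^2$ from a noisy version $y$ of its Radon transform
$$Au(\theta,t)=\int_{\{x_1\cos\theta+x_2\sin\theta=t\}}u\,d\mathcal H^1 .$$
The data belong to $Y=L^2([0,\pi)\times\mathbb R)$. On a grid of square pixels of side $h$, the estimate $\hat u_h$ is a global minimizer of
$$\mathcal E_h(u)=\|Au-y\|^2+\Phi_h(u),\tag{1}$$
$$\Phi_h(u)=\sum_{i\sim j}\min\{\lambda^2(u_i-u_j)^2,\ \alpha h\},\tag{2}$$
where the sum runs over pairs of pixels with a common side [1], [2]. For $h=0$, we use in (1) the Mumford–Shah penalty [3]
$$\Phi_0(u)=\lambda^2\int_\Omega|\nabla u|^2+\alpha\int_{J_u\cap\Omega}\psi(\mathbf n_u)\,d\mathcal H^1 .\tag{3}$$
Here $J_u$ is the jump set, $\mathbf n_u$ is its normal, and $\psi$ is any norm. In statements involving $h>0$, we take $\psi(\mathbf n)=|\mathbf n_1|+|\mathbf n_2|$, for which $\Phi_h$ Γ-converges to $\Phi_0$ [4], [5].

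We allow $\alpha>0$ and $0<\lambda\le\infty$. The value $\lambda=\infty$ gives the piecewise constant, or Potts, model. One may also impose $u\ge0$, which we call the *nonnegative model*. Sections II–IV cover all these cases.

For signals, Nikolova [6] proved that the differences of a global minimizer avoid an interval that depends on $A$ and on the parameters but not on the data. This threshold comes from comparing the price of an edge with the energy that a unit step produces in the data. She also proved generic uniqueness and local stability. These results concern a fixed grid, on which minimizers exist [7].

Without a grid, existence is in doubt, because $\Phi_0$ does not control the height of a jump. For smooth blurring kernels, there may be no minimizer [7], [8]. In one dimension, existence holds when $A$ smooths by less than half a derivative [9]. The Radon transform smooths by exactly half a derivative. The existence theorems that cover it add a pointwise bound, a norm penalty, or geometric constraints [8], [10]–[12]; see the discussion in [13, Sec. 1.1]. To our knowledge, it has remained open whether (1), (3) has a minimizer as it stands, and what the estimates $\hat u_h$ converge to.

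Our approach is to make the comparison of [6] for a spot instead of a step. A spot of diameter $m$ and height $1/m$ has mass, perimeter and data energy all of order $m$. Its price per unit mass is therefore the same at every scale, and the estimator can imitate any measure by a cloud of spots. We obtain the following results.

- The limit of $\mathcal E_h$ is the Mumford–Shah objective augmented by a measure, at a price $2\tau$ per unit mass (Theorem 1). The constant $\tau$ is a data-independent threshold for the backprojected residual.
- If $A^*y$ has more than $2-\sqrt2\approx0.586$ derivatives in $L^2$, no minimizer uses the measure. Then $\mathcal E_0$ has a minimizer, and the $\hat u_h$ converge along subsequences (Theorem 2). For comparison, $A^*y$ always has half a derivative.
- The same holds, with uniqueness, for generic $y\in Y$ (Theorem 3).
- The exponent $2-\sqrt2$ is optimal in Theorem 2 (Theorem 4).

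Several tools come from the theory of Coulomb systems. A limit energy linear in the density of droplets appears in [14], with a prescribed amplitude and a small parameter. We use the cutting by half-planes of [15], the nonvanishing argument of [16], the sliding localization of [17], and Onsager's smearing of charges [18]. In our problem, the amplitudes are free and may have both signs, and no scale is prescribed.

### A. Organization of the Paper

Section II gives a compactness result. The limit functional and its threshold are described in Section III. Section IV contains the existence theorems, and Section V the counterexample. Section VI concludes. Appendix A collects the tools, and Appendixes B–E contain the proofs.

## II. CONTROL OF THE AMPLITUDE BY THE EDGES AND THE DATA

Images are extended by zero outside $\Omega$. With $K(x)=1/|x|$, we have $A^*Aw=K*w$ and
$$\|Aw\|^2=\frac1{2\pi}\int\frac{|\hat w(\xi)|^2}{|\xi|}\,d\xi=\iint\frac{dw(x)\,dw(z)}{|x-z|}.\tag{4}$$
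The last form is used for nonnegative $w$ and for bounded, compactly supported $w$. Thus $\|A\cdot\|$ is the norm of $X=\dot H^{-1/2}(\mathbb R^2)$, and $A^*$ maps $Y$ onto the dual space $\dot H^{1/2}\subset L^4$. The embedding $L^2(\Omega)\subset X$ is compact. The domain of $\mathcal E_0$ is $GSBV(\Omega)\cap L^1(\Omega)\cap X$; see [19] for $SBV$ and $GSBV$. The letters $c,C$ denote positive constants, and $B_R=B(0,R)$.

Let $\mathcal C$ be the set of bounded, compactly supported $v\in SBV(\mathbb R^2)$ with $\nabla v=0$ and $\mathcal H^1(J_v)<\infty$. Put
$$P(v;U)=\alpha\int_{J_v\cap U}\psi(\mathbf n_v)\,d\mathcal H^1,\qquad P(v)=P(v;\mathbb R^2).$$

*Proposition 1:* Every $v\in\mathcal C$ satisfies
$$\|v\|_{L^1}^2\le C\,\mathcal H^1(J_v)\,\|Av\|^2 .\tag{5}$$

By a *sequence of images*, we mean functions $u_n\in L^\infty(\Omega)$, with no uniform bound, together with numbers $h_n$. Either all $h_n$ are zero, or $h_n\to0$ and $u_n$ is constant on the pixels of side $h_n$.

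A *pair* $(u,\mu)$ consists of $u\in GSBV(\Omega)\cap L^1(\Omega)$ with $\Phi_0(u)<\infty$ and a finite signed measure $\mu$ on $\bar\Omega$, such that $u+\mu\in X$. In the nonnegative model, both are nonnegative. We write $u_n\rightsquigarrow(u,\mu)$ if $u_n\to u$ in measure and $u_n\to u+\mu$ weakly in $X$. Hence $\mu$ records the mass carried by sets of vanishing area.

*Proposition 2:* Consider a sequence of images with $\sup_n\mathcal E_{h_n}(u_n)<\infty$.

Then it is bounded in $L^1$, and a subsequence converges to a pair. If $u_n\rightsquigarrow(u,\mu)$ and the convergence in $X$ is strong, then $\mu=0$ and $u_n\to u$ in $L^1$.

## III. THE THRESHOLD IMPLIED AT HIGH RESOLUTION

Define
$$\tau=\inf\left\{\frac{P(v)+\|Av\|^2}{2\int v}:\ v\in\mathcal C,\ \int v>0\right\},\tag{6}$$
with $v\ge0$ in the nonnegative model. By (5), $\tau>0$. It is proportional to $\sqrt\alpha$ and independent of $\lambda$ and $y$. By definition,
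$$G(v):=P(v)+\|Av\|^2-2\tau\int v\ \ge0.\tag{7}$$
The dilation $v_{[m]}(x)=m^{-1}v(x/m)$ multiplies each of the three terms of $G$ by $m$.

*Example 1:* For the Euclidean norm $\psi$,
$$\pi\le\tau/\sqrt\alpha\le\sqrt{32/3}\approx3.27 .$$
The upper bound comes from multiples of the indicator of a disc, which is the best indicator function [20]. For the lower bound, almost every line on which $Av\neq0$ meets $J_v$ at least twice. By Crofton's formula, these lines have measure at most $\mathcal H^1(J_v)$. Hence $\pi\int v=\int Av\le\mathcal H^1(J_v)^{1/2}\|Av\|$. △

For a pair, put
$$\bar{\mathcal E}(u,\mu)=\|A(u+\mu)-y\|^2+\Phi_0(u)+2\tau|\mu|(\bar\Omega).\tag{8}$$

*Theorem 1:* Let $y\in Y$.

i) If $u_n\rightsquigarrow(u,\mu)$, then $\liminf\mathcal E_{h_n}(u_n)\ge\bar{\mathcal E}(u,\mu)$.

ii) For every pair and every sequence $h_n$ as above, there are images $u_n\rightsquigarrow(u,\mu)$ with $\mathcal E_{h_n}(u_n)\to\bar{\mathcal E}(u,\mu)$.

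Consequently, $\bar{\mathcal E}$ has a minimizer, and
$$\min\bar{\mathcal E}=\inf\mathcal E_0=\lim_{h\to0}\min\mathcal E_h .\tag{9}$$
As $h\to0$, the estimates $\hat u_h$ converge along subsequences to minimizers of $\bar{\mathcal E}$.

The truncated quadratic penalty thus produces an $\ell^1$-type penalty that is absent from (1)–(3). The latter acts as a soft threshold.

*Proposition 3:* Let $(u,\mu)$ minimize $\bar{\mathcal E}$, and let $r=A^*(y-A(u+\mu))$.

Then $|r|\le\tau$ a.e. in $\Omega$; in the nonnegative model, $r\le\tau$. Moreover,
$$\langle r,\nu\rangle=\tau\,\nu(\bar\Omega)\quad\text{for all }\nu\in X\text{ with }0\le\nu\le\mu^+ .\tag{10}$$

By (9), the bound on $r$ applies to every global minimizer of $\mathcal E_0$, whatever the data.

## IV. EXISTENCE AND CONVERGENCE OF GLOBAL MINIMIZERS

By (9), $\mathcal E_0$ has a minimizer exactly when some minimizer of $\bar{\mathcal E}$ has $\mu=0$.

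*Theorem 2:* Suppose that $A^*y\in H^\sigma_{\rm loc}(\Omega)$ for some $\sigma>2-\sqrt2$.

Then every minimizer of $\bar{\mathcal E}$ has $\mu=0$. In particular, $\mathcal E_0$ has a global minimizer. Every sequence $\hat u_h$ with $h\to0$ has a subsequence that converges in $L^1$ to such a minimizer $\hat u$, with $A\hat u_h\to A\hat u$ in $Y$ and $\Phi_h(\hat u_h)\to\Phi_0(\hat u)$.

*Remark 1:* There is no restriction on the size of the data. By the Fourier slice theorem, it suffices that $y$ have more than $3/2-\sqrt2\approx0.086$ derivatives in $L^2$ with respect to $t$. This holds if $y$ is the transform of any image in $L^2(\Omega)$ plus noise that is constant on each of finitely many rectangular detector cells. △

The proof replaces part of a cloud by one spot. The leading costs cancel exactly, so the outcome is decided at the next order. Informally, suppose that $\mu$ has dimension $1+a$. A disc of radius $l$ then holds a mass $m=l^{1+a}$. Gathering it into a spot gains $ml^a$ of interaction energy. It loses $m^{1+\beta}$, where $\beta=\sigma-(1-a)/2$, because the residual falls below $\tau$ away from the cloud. The gain prevails for every $a$ if $\sigma$ exceeds
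$$\max_{0\le a\le1}\left(\frac{1-a}2+\frac a{1+a}\right)=2-\sqrt2 .\tag{11}$$

To carry this out, we need almost optimal spots that do not spread out.

*Proposition 4:* There is a constant $C$ such that, for every $R\ge C$, some $b\in\mathcal C$ supported in $B_R$ satisfies
$$\int b=1,\qquad G(b)\le\frac CR,\qquad\int|b(x)|(1+|x|)^3\,dx\le C .\tag{12}$$
In the nonnegative model, $b\ge0$.

Without smoothness, we have a counterpart of the generic uniqueness in [6].

*Theorem 3:* For all $y$ in a dense $G_\delta$ subset of $Y$, the conclusions of Theorem 2 hold and the minimizer is unique.

## V. SHARPNESS OF THE EXPONENT

The maximum in (11) is attained at the dimension $1+a=\sqrt2$. A Cantor set of this dimension gives a counterexample.

*Theorem 4:* Consider the nonnegative model with $\lambda=\infty$ and any $\alpha$ and $\psi$.

Then there is $y\in Y$, with $A^*y\in H^\sigma_{\rm loc}(\mathbb R^2)$ for every $\sigma<2-\sqrt2$, such that $\mathcal E_0$ has no minimizer. For these data, no sequence $\hat u_h$ with $h\to0$ converges in $L^1$.

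## VI. CONCLUSION

At high resolution, truncated quadratic regularization of the Radon transform thresholds the backprojected residual at the level $\tau$. Where this level is reached, the estimate may break into a cloud of spots. More than $2-\sqrt2$ derivatives of $A^*y$ exclude this, so that no bound on the amplitude is needed for existence.

We have proved sharpness only for the nonnegative piecewise constant model. The other models, and the endpoint $\sigma=2-\sqrt2$, remain open. Our minimizers belong to $GSBV\cap L^1$, and we do not claim that they are bounded.

## APPENDIX A
## TOOLS

Write $\Phi_h(u)=D_h(u)+L_h(u;\Omega)$, where $D_h$ is the quadratic part and $L_h(u;\cdot)$ is the edge measure. For $h>0$, the latter is $\alpha\mathcal H^1$ on the pixel sides where the truncation is active. We use the following known facts.

**F1** ([19, Chs. 4 and 5], [4], [5]). Suppose that a sequence of images has $\sup\Phi_{h_n}(u_n)<\infty$ and converges a.e. to a finite $u$. Then $u\in GSBV(\Omega)$, $D_0(u)\le\liminf D_{h_n}(u_n)$, and $L_0(u;U)\le\liminf L_{h_n}(u_n;U)$ for open $U\subset\Omega$. The separate inequalities follow from the one for the sum by lowering $\alpha$ or $\lambda$.

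**F2** ([4], [5]). For bounded $u$, there are pixel images $u_h\to u$ in $L^2$ with $\limsup\Phi_h(u_h)\le\Phi_0(u)$. Sampling $u$ on a suitably shifted grid does this, also for $\lambda=\infty$, and preserves nonnegativity.

**F3** ([19, Sec. 4.4]). Each $v\in\mathcal C$ equals $\sum c_i1_{E_i}$, where the $E_i$ are its nonzero level sets. Their reduced boundaries lie in $J_v$ up to null sets, and $\sum\operatorname{Per}(E_i)\le2\mathcal H^1(J_v)$. Subsets of $\mathcal C$ defined by bounds on the support, on $\|v\|_\infty$ and on $P$ are compact in $L^1$, and $P$ is lower semicontinuous.

**F4** ([21, Th. 5.1.9], [22, Th. 2.2.4]). Sets of finite length have zero $H^{1/2}$-capacity. A finite positive measure that vanishes on sets of zero capacity is the increasing limit of restrictions to compact sets, each of which belongs to $X$.

**F5** ([23]). A bounded planar set $S$ of finite perimeter splits into countably many components $S_j$. Their reduced boundaries partition that of $S$, and each $S_j$ lies in a disc of radius $\operatorname{Per}(S_j)$, up to null sets.

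*Cutting.* Let $v\in\mathcal C$ and $S=\{v\ne0\}$. Let $U$ be a half-plane, a disc, an annulus, or the exterior of one of these. For almost every $U$ in each family used below,
$$P(v1_U)\le P(v;U)+C\mathcal H^1(S\cap\partial U).\tag{13}$$
With $I(U)=\int_U\int_{U^c}v(x)v(z)|x-z|^{-1}\,dz\,dx$, it follows that
$$G(v1_U)+G(v1_{U^c})+2I(U)\le G(v)+C\mathcal H^1(S\cap\partial U).\tag{14}$$
This holds with any constant in place of $\tau$. The lines separating $x$ from $z$ have measure $2|x-z|$. Hence, for half-planes, as in [15],
$$\int I(U)\,d\theta\,dt=\Big(\int v\Big)^2,\qquad\int\mathcal H^1(S\cap\partial U)\,d\theta\,dt=\pi|S| .\tag{15}$$

*Lemma 1:* Let $u$ be bounded, with $\Phi_h(u)<\infty$, and let $M>0$. Then there is $v\in\mathcal C$, nonnegative if $u$ is, such that $v=0$ where $|u|<M/4$, $|u-v|\le\min\{3|u|,M\}$, and
$$P(v;U)\le L_h(u;U)+CD_h(u)^{1/2}/M\quad\text{for all Borel }U\subset\Omega .$$

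*Proof:* Take $v=M\lfloor u/M+t\rfloor$ with $t\in(1/4,3/4)$. For $h=0$, the coarea formula bounds the mean over $t$ of the length of the new edges in $\Omega$ by $2M^{-1}\int|\nabla u|$. For $h>0$, the bound is $2M^{-1}\sum h|u_i-u_j|$, summed over the untruncated differences. Both are at most $CD_h(u)^{1/2}/M$. ∎

*Lemma 2:* For every pair, $|\mu|$ vanishes on sets of zero capacity.

*Proof:* Let $w=u+\mu$, and let $Z$ be compact with zero capacity. There are continuous $0\le\phi_k\le1$, equal to 1 on $Z$, with supports shrinking to $Z$ and $\phi_k\to0$ in $H^{1/2}$. Then $w(Z)=\lim\langle\phi_k,w\rangle=0$. As $Z$ has zero area, $\mu(Z)=0$. The Hahn decomposition and inner regularity finish the proof. ∎

*Sliding discs.* Put $\chi_\varepsilon=1_{B_\varepsilon}/(\pi\varepsilon^2)$. By Plancherel's theorem,
$$N_\varepsilon(v)^2:=\int\|A(v1_{B(z,\varepsilon)})\|^2\frac{dz}{\pi\varepsilon^2}=\frac1{2\pi}\int|\hat v(\xi)|^2\,\varepsilon k(\varepsilon\xi)\,d\xi .$$
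Here $k=|\cdot|^{-1}*p$, and $p$ is the probability density proportional to $|\hat\chi_1|^2$. Since $p\le C(1+|\xi|)^{-3}$, we have $k\le C\min\{1,|\xi|^{-1}\}$ and $|\xi|k(\xi)\to1$ at infinity. Thus $N_\varepsilon$ extends to a continuous Hilbert norm on $X$, and
$$N_\varepsilon(g)^2\le C\varepsilon\|g\|_{L^2}^2,\qquad\lim_{\varepsilon\to0}N_\varepsilon(w)=0\quad(w\in X).\tag{16}$$
Suppose that $f_n$ are measures on $\bar\Omega$ of bounded mass that tend weakly to 0 in $X$. Then $\hat f_n\to0$ pointwise and boundedly. For fixed $\varepsilon$, this gives
$$N_\varepsilon(f_n)^2-\|Af_n\|^2\to0 .\tag{17}$$

## APPENDIX B
## PROOFS RELEVANT TO SECTION II

### A. Proof of Proposition 1

Let $[\phi]^2=\iint|\phi(x)-\phi(z)|^2|x-z|^{-3}\,dx\,dz$, so that $|\int v\phi|\le C\|Av\|\,[\phi]$. For a bounded set $E$ of perimeter $p>0$, we construct $\phi$ such that
$$0\le\phi\le1_E\ \text{a.e.},\qquad\int\phi\ge|E|/4,\qquad[\phi]^2\le Cp .\tag{18}$$

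Take a grid of side $\rho=\varepsilon|E|/p$, where $\varepsilon$ is a small absolute constant. Call a square $Q$ *full* if $|Q\setminus E|\le|Q|/8$. By the relative isoperimetric inequality, the other grid squares satisfy $|Q\cap E|\le C\rho\operatorname{Per}(E;Q)$. The total area of the full grid squares is therefore between $|E|-C\rho p$ and $8|E|/7$.

Let $\phi_0=2\operatorname{dist}(\cdot,Q^c)/\rho$ on each full grid square $Q$, and $\phi_0=0$ elsewhere. Then
$$\int\phi_0\ge\frac{|E|-C\rho p}3,\qquad[\phi_0]^2\le C\|\phi_0\|_{L^2}\|\nabla\phi_0\|_{L^2}\le\frac{C|E|}\rho .$$

Inside the full grid squares, let $Q_j$ be the maximal dyadic subsquares that are not full, and let $l_j$ be their sides. They cover almost every point of the full grid squares outside $E$. Since $1/8<|Q_j\setminus E|/|Q_j|\le1/2$, we have $l_j\le C\operatorname{Per}(E;Q_j)$, and so $\sum l_j\le Cp$.

Take cutoffs $\eta_j$ equal to 1 on $Q_j$ and supported in $2Q_j$, with $[\eta_j]^2\le Cl_j$. Then $\eta=\sup_j\eta_j$ satisfies $[\eta]^2\le\sum[\eta_j]^2\le Cp$ and $\int\eta\le C\rho p$. Hence $\phi=(\phi_0-\eta)_+$ satisfies (18).

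Now write $v$ as in F3, let $\phi_i$ correspond to $E_i$, and put $\phi=\sum_{i\le n}\operatorname{sgn}(c_i)\phi_i$. At most two terms contribute to each difference $\phi(x)-\phi(z)$. Thus $[\phi]^2\le2\sum[\phi_i]^2\le C\mathcal H^1(J_v)$. Since $\int v\phi\ge\frac14\sum_{i\le n}|c_i||E_i|$, letting $n\to\infty$ gives (5). ∎

### B. Proof of Proposition 2

Apply Lemma 1 with $M=1$ to get $u_n=v_n+g_n$ with $|g_n|\le1$. Both $P(v_n)$ and $\|Av_n\|$ are bounded, so (5) bounds $u_n$ in $L^1$. The truncations of $u_n$ at any fixed level are bounded in $BV(\Omega)$. A subsequence therefore converges a.e. to some $u\in L^1$, and weakly in $X$ to a finite measure $w$. By F1, $(u,w-u)$ is a pair. In the nonnegative model, $w\ge u$ by Fatou's lemma.

Suppose that $u_n$ converges strongly in $X$. Every subsequence has a further one along which $g_n$, and hence $v_n$, converges in $X$. Applying (5) to $v_n-v_k$ shows that $v_n$ is Cauchy in $L^1$. Thus $u_n$ is equi-integrable, $u_n\to u$ in $L^1$, and $\mu=0$. ∎

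## APPENDIX C
## PROOFS RELEVANT TO SECTION III

### A. Proof of Theorem 1

*Part i).* Put $w=u+\mu$ and $L_n=L_{h_n}(u_n;\cdot)$. We may assume that the energies converge to a finite limit, that $u_n\to u$ a.e., that $L_n(\Omega)$ converges, and that $\|A(u_n-w)\|^2\to\kappa$. Then $\|Au_n-y\|^2\to\|Aw-y\|^2+\kappa$. By F1, it suffices to prove
$$\lim L_n(\Omega)+\kappa\ge L_0(u;\Omega)+2\tau|\mu|(\bar\Omega).\tag{19}$$

Fix a compact set $Z\subset J_u\cap\Omega$ and open sets $U\Subset V\Subset\Omega\setminus Z$. We may assume that $L_n(V)$ converges. For large $M$, put $\varepsilon=1/M$ and let $v_n$ be given by Lemma 1. Along a subsequence, $u_n-v_n$ converges to some $g$, weakly in $L^2$ and hence strongly in $X$. We have $|g|\le\min\{3|u|,M\}$, and $g=u$ where $|u|<M/4$. Since $u\in L^1$, as $M\to\infty$,
$$g\to u\ \text{in }L^1,\qquad\|g\|_{L^2}^2=o(M),\qquad|\{|u|\ge M/4\}|=o(1/M).\tag{20}$$

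Apply (7) to $v_n1_{B(z,\varepsilon)}$, or to its negative if its integral is negative. Use (13) and integrate over $z\in U$. This gives
$$2\tau\int_U|v_n*\chi_\varepsilon|\le L_n(V)+\frac CM+CM\,|\{|u_n|\ge M/4\}|+N_\varepsilon(v_n)^2 .$$
By (17), applied to $v_n-(w-g)$, the last term tends to $N_\varepsilon(w-g)^2+\kappa$. Therefore
$$2\tau\int_U|(w-g)*\chi_\varepsilon|\le\lim L_n(V)+\kappa+\frac CM+CM\,|\{|u|\ge M/4\}|+N_\varepsilon(w-g)^2 .$$
Let $M\to\infty$. The last three terms vanish by (16) and (20), while $(w-g)*\chi_\varepsilon\to\mu$ in distributions. Hence $2\tau|\mu|(U)\le\lim L_n(V)+\kappa$.

By F1, we also have $L_0(u;Z)\le\liminf L_n(\Omega\setminus\bar V)$. Add the two inequalities, and let $U$ increase to $\Omega\setminus Z$. This set has full $|\mu|$-measure, by Lemma 2 and F4. Taking the supremum over $Z$ gives (19).

*Part ii).* On sequences of bounded energy, $\rightsquigarrow$ is the same as convergence in measure together with convergence in $H^{-2}$. Diagonal arguments are therefore allowed. By F2 and part i), it suffices to obtain an upper bound when $h_n=0$.

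Truncate $u$ at a high level and add the removed part to $\mu$. This leaves $u+\mu$ unchanged and increases $\bar{\mathcal E}$ arbitrarily little. We may thus assume that $u$ is bounded, so that $\mu\in X$. After contracting $\mu$ slightly toward the center of $\Omega$ and mollifying it, we may assume that $\mu=f\in C_c^\infty(\Omega)$, with $f\neq0$.

Given $\eta>0$, choose by dilation a $v$ in (6) with $\int v=1$ and $P(v)+\|Av\|^2\le2\tau+\eta$. Let $m=\|f\|_{L^1}/n$. Let $z_1,\dots,z_n$ be independent random points with density $|f|/\|f\|_{L^1}$, and put
$$b_n=\sum_{i=1}^n\operatorname{sgn}f(z_i)\,v_{[m]}(\cdot-z_i).$$
For large $n$, the support of $b_n$ lies in $\Omega$ and has area $O(1/n)$. The mean of $b_n$ is $f*v_{[m]}/m$, which tends to $f$ uniformly. Its variance is at most $nm\|Av\|^2$ in $X$ and is $O(1/n)$ in $H^{-2}$. Also, $\Phi_0(u+b_n)\le\Phi_0(u)+nmP(v)$. Hence
$$\limsup_n\mathbb E\big[\mathcal E_0(u+b_n)+\sqrt n\,\|b_n-\mathbb Eb_n\|_{H^{-2}}^2\big]\le\bar{\mathcal E}(u,f)+\eta\|f\|_{L^1}.$$
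Choose realizations for which the bracket does not exceed its mean, and let $\eta\to0$.

The remaining assertions follow from i), ii), Proposition 2, and $\bar{\mathcal E}(u,0)=\mathcal E_0(u)$. ∎

### B. Proof of Proposition 3

Compare $\mu$ with $\mu+tf$, where $f\in C_c^\infty(\Omega)$, and let $t\downarrow0$. This gives $\int rf\le\tau\|f\|_{L^1}$; in the nonnegative model, we take $f\ge0$. For $\nu$ as in (10) and $|t|<1$, we have $|\mu+t\nu|=|\mu|+t\nu$. Differentiating at $t=0$ gives (10). ∎

## APPENDIX D
## PROOFS RELEVANT TO SECTION IV

### A. Proof of Proposition 4

Let $\tau_N$ be the infimum (6) restricted to $|v|\le N$ and $\operatorname{supp}v\subset\bar B_N$. Then $\tau_N\downarrow\tau$. Along a minimizing sequence, $S=\{v\ne0\}$ satisfies
$$|S|^{1/2}\le CP(v)\le C\int v\le CN|S| .$$
So $\int v$ stays away from zero, and $\tau_N$ is attained by F3.

Let $v$ be a minimizer, dilated so that $\int v=1$. Let $G_N$ be (7) with $\tau_N$ in place of $\tau$. Then $G_N(v)=0$, and $G_N(v1_U)\ge0$ for every cutting set $U$. All constants below are independent of $N$. By (5), the measure $\omega=|v|\,dx+P(v;\cdot)$ has mass at most $C$. Hence $\operatorname{Per}(S)\le C$ and $|S|\le C$. By (14),
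$$0\le\Delta(U):=G_N(v1_U)+G_N(v1_{U^c})\le C\mathcal H^1(S\cap\partial U)-2I(U).\tag{21}$$

*Step 1: A core of positive mass.* By (15) and (21), $|S|\ge c$. Suppose that $|S\cap Q|\le\delta\le1/2$ for all squares $Q$ of a unit grid. The relative isoperimetric inequality then gives $|S|\le C\sqrt\delta\operatorname{Per}(S)$. So some unit square has $|S\cap Q|\ge c$. Translate it to the origin. Since $|S|\le C$, there is a constant $R_0$ such that $P(v;B_{R_0})\ge c$.

Integrating (21) over concentric discs, and using $\big||x|-|z|\big|\le|x-z|$, we get
$$\int_0^\infty\Delta(B_t)\,dt\le C .\tag{22}$$
For $t\ge R_0$, the definition of $G_N$ gives
$$2\tau_N\int_{B_t}v\ge c-\Delta(B_t).\tag{23}$$

*Step 2: The core repels the rest.* Put $Z(R)=\int_{|x|\ge R}(R/|x|)\,d\omega$. Let $\delta\le1/2$, and let $R_1$ exceed a large constant. We claim that the conditions
$$\int_{B_{R_1}}v\ge c,\qquad R\ge R_1/\delta,\qquad\omega(B_{2R}\setminus B_{R_1})\le\delta$$
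imply
$$Z(2R)\le C_1\delta Z(R),\tag{24}$$
with $C_1$ independent of $\delta$.

Let $W(x)=\min\{(|x|-R)_+,R\}$ and $f(x)=W(x)/|x|$. Since $|S|\le C$, the relative isoperimetric inequality gives $|S\cap T_k|\le C\omega(T_k)^2$ on each annulus $T_k=B_{2^{k+1}R}\setminus B_{2^kR}$. Integrate (21) over $U=B_t$, $R<t<2R$. This gives
$$\iint_{|z|<|x|}v(x)v(z)\frac{W(x)-W(z)}{|x-z|}\,dx\,dz\le C|S\cap T_0|\le C\delta Z(R).$$
The quotient vanishes unless $|x|>R$ and $|z|<2R$, and it is at most $4R/|x|$. The points with $|z|\ge R_1$ therefore contribute $O(\delta Z(R))$. For $|z|<R_1$, the quotient is $f(x)(1+O(\delta))$. Since the core has mass at least $c$,
$$\int vf\le C\delta Z(R).\tag{25}$$

The sets $U_s=\{f>s\}$, $0<s<1/2$, are annuli. By (5),
$$2\tau_N\int_{U_s}v\ge P(v1_{U_s})+\|A(v1_{U_s})\|^2-\Delta(U_s)\ge c\,\omega(U_s)-\Delta(U_s).$$
By (21) and the coarea formula,
$$\int_0^{1/2}\Delta(U_s)\,ds\le C\int_S|\nabla f|+\iint|v(x)||v(z)|\frac{|f(x)-f(z)|}{|x-z|}\,dx\,dz\le\frac CRZ(R).$$
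For the first term, we used $|\nabla f|=R|x|^{-2}1_{|x|>R}$ and $|S\cap T_k|\le C\omega(T_k)$. In the second, the quotient is at most $C|x|^{-1}1_{|x|>R}$ when $|z|\le|x|$.

Since $\int f\,d\omega\ge Z(2R)/2$ and $1/R\le\delta$, integration in $s$ gives $\int vf\ge cZ(2R)-C\delta Z(R)$. With (25), this proves (24).

*Step 3: Iteration.* Fix $\delta$ with $C_1\delta\le1/16$, and then a large $\Lambda\ge1/\delta$. Among any $C/\delta$ consecutive annuli $\{(2\Lambda)^j\le|x|<(2\Lambda)^{j+1}\}$, one has $\omega$-measure at most $\delta/16$. By (22) and (23), we can choose $R_1\in((2\Lambda)^j,2(2\Lambda)^j)$, large but bounded independently of $N$, such that
$$\int_{B_{R_1}}v\ge c,\qquad\omega(B_{\Lambda R_1}\setminus B_{R_1})\le\delta/16 .$$
For $R_2=R_1/\delta$, we get $Z(R_2)\le\delta/16+C/(\delta\Lambda)\le\delta/8$.

If $Z(2^jR_2)\le16^{-j}\delta/8$ for all $j\le k$, then
$$\omega(B_{2^{k+1}R_2}\setminus B_{R_1})\le\frac\delta{16}+2\sum_{j\le k}Z(2^jR_2)<\delta .$$
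So (24) gives the same bound for $j=k+1$. It holds for all $j$, and hence $\int|v|(1+|x|)^3\le C$.

Finally, given a large $R$, take $N$ with $\tau_N-\tau\le1/R$. By (22), choose $t\in(R/4,R/2)$ with $\Delta(B_t)\le C/R$. Then $G(v1_{B_t})\le C/R$ and $\int_{B_t}v\in[1/2,2]$. Dilating $v1_{B_t}$ to unit mass gives $b$. ∎

### B. Proof of Theorem 2

We may assume $\sigma<1$. Let $(u,\mu)$ be a minimizer, and put
$$w=u+\mu,\qquad g=A^*y,\qquad r=g-K*w,\qquad q=\tau-r .$$
By Proposition 3, $q\ge0$ in $\Omega$. Suppose that $\mu\ne0$. Changing all signs if necessary, we have $\mu^+\ne0$.

*Step 1: The dimension of the cloud.* Call $s\ge0$ *admissible* if there is a nonzero measure $0\le\nu\le\mu^+$, compactly supported in $\Omega$, such that
$$\int_{B(x,t)}\frac{d\nu(z)}{|x-z|}\le t^s\quad\text{for }\nu\text{-a.e. }x\text{ and all }t>0 .\tag{26}$$
Such a $\nu$ belongs to $X$.

By Lemma 2 and F4, some nonzero restriction of $\mu^+$ to a compact subset of $\Omega$ belongs to $X$. Restrict it further to a set where its potential is bounded, and multiply it by a small constant. This shows that 0 is admissible. No $s>1$ is admissible, since (26) gives $\nu(B(x,t))\le t^{1+s}$.

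Let $a\in[0,1]$ be the supremum of the admissible numbers. By (11), we can choose an admissible $a_-\le a$ and a number $a_+>a$ such that
$$\beta(1+a_+)>2a_+-a_-,\qquad\text{where }\beta=\sigma-\frac{1-a_-}2\in(0,1).\tag{27}$$
Let $\nu$ satisfy (26) with $s=a_-$. For $\nu$-a.e. $x$,
$$\nu(B(x,l))\ge l^{1+a_+}\quad\text{for arbitrarily small }l .\tag{28}$$
Otherwise, summing over dyadic annuli, a small multiple of a restriction of $\nu$ would make $a_+$ admissible.

*Step 2: The residual near the cloud.* Let $\Pi_\rho(x)=\frac\rho{2\pi}(|x|^2+\rho^2)^{-3/2}$ be the Poisson kernel. Then $K_\rho:=\Pi_\rho*K=(|x|^2+\rho^2)^{-1/2}$. The following three properties hold at $\nu$-a.e. $x$, with constants that depend on $x$.

a) *Along a sequence $\rho_k\to0$, we have $\Pi_{\rho_k}*r(x)\to\tau$.* Indeed, by (10),
$$\int|\Pi_\rho*r-\tau|\,d\nu=\sup_{|\zeta|\le1}\langle\Pi_\rho*r-r,\zeta\nu\rangle\le C\|A\nu\|\,\|\Pi_\rho*r-r\|_{\dot H^{1/2}}\to0 .$$

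b) *We have $w(B(x,t))\ge-Ct^2$ for all $t>0$.* At Lebesgue-a.e. point, $w$ has a finite density. At almost every point for the singular part of $\mu^+$, the ratio $w(B(x,t))/|w|(B(x,t))$ tends to 1.

c) *There is a number $g_0$ with $|\Pi_\rho*g(x)-g_0|\le C\rho^\beta$.* To see this, take a neighborhood $V\Subset\Omega$ of the support of $\nu$. Consider the finite measure on $V$
$$e(E)=\int_E\int_V\frac{|g(z)-g(z')|^2}{|z-z'|^{2+2\sigma}}\,dz'\,dz .$$
By differentiation of measures, $e(B(x,t))\le C\nu(B(x,t))\le Ct^{1+a_-}$ for small $t$. The mean square oscillation of $g$ on $B(x,t)$ is at most $Ct^{2\sigma-2}e(B(x,t))\le Ct^{2\beta}$. Summing over dyadic radii gives $g_0$ such that the mean of $|g-g_0|$ on $B(x,t)$ is at most $Ct^\beta$. This also holds for large $t$, because $g\in L^4$. Since $\beta<1$, c) follows.

Fix a point $x$ where a), b), c) and (28) hold. For $\rho_k<\rho$, the kernel $K_{\rho_k}-K_\rho$ is positive and radially decreasing, with integral $2\pi(\rho-\rho_k)$. By b), $(K_{\rho_k}-K_\rho)*w(x)\ge-C\rho$. With c), this gives
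$$\Pi_\rho*r(x)-\Pi_{\rho_k}*r(x)\ge-C\rho^\beta\qquad(\rho\le1).$$
By a), $\Pi_\rho*q(x)\le C\rho^\beta$. The exterior of $\Omega$ contributes $O(\rho)$, since $r\in L^4$. Hence
$$\int_\Omega\Pi_\rho(x-z)\,q(z)\,dz\le C\rho^\beta\qquad(\rho\le1).\tag{29}$$

*Step 3: Replacing part of the cloud by a spot.* Take a small $l$ as in (28), and put $m=l^{1+a_+}$. Let $b$ be given by Proposition 4 with $R=\operatorname{dist}(x,\partial\Omega)/(2m)$. For $z$ near $x$, the function $b_z=b_{[m]}(\cdot-z)$ is supported in $\Omega$, and $G(b_z)\le Cm^2$. Let $\nu'=\kappa\,\nu|_{B(x,l)}$, with $0<\kappa\le1$.

Compare $(u,\mu)$ with $(u+b_z,\mu-\nu')$. Using $\Phi_0(u+b_z)\le\Phi_0(u)+P(b_z)$ and (10), we obtain
$$2\int K*b_z\,d\nu'-\|A\nu'\|^2\le G(b_z)+2\int q\,b_z .\tag{30}$$

Fix a smooth probability density on $B_1$, and let $\zeta$ be its rescaling to a probability density on $B_\Lambda$. Average (30) over $z=x+mz'$, where $z'$ has density $\zeta$. Then $b_z$ is replaced by $\bar b=(b*\zeta)_{[m]}(\cdot-x)$ in the linear terms.

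The function $k=K*\zeta$ is comparable to $(\Lambda+|z|)^{-1}$, and $|\nabla k|\le C(\Lambda+|z|)^{-2}$. Distinguishing whether $|z'|\le(\Lambda+|z|)/2$ or not, we get
$$|k(z-z')-k(z)|\le C|z'|\,k(z)/\Lambda .$$
By (12), a large fixed $\Lambda$ ensures $b*k\ge k/2$. Since $m/l\to0$, it follows that
$$K*\bar b\ge c\,m/l=c\,l^{a_+}\quad\text{on }B(x,l).$$
The moment bound in (12) also gives $|b*\zeta|(z)\le C(1+|z|)^{-3}$, that is, $|\bar b|\le Cm\,\Pi_m(\cdot-x)$. By (29) and $q\ge0$, we get $\int q\bar b\le Cm^{1+\beta}$.

Finally, (26) gives $\|A\nu'\|^2\le2\kappa^2l^{a_-}\nu(B(x,l))$. The average of (30) thus yields
$$2\kappa\,\nu(B(x,l))\,\big(c\,l^{a_+}-\kappa\,l^{a_-}\big)\le Cm^{1+\beta}.$$
Choose $\kappa=\frac c2l^{a_+-a_-}$, and use $\nu(B(x,l))\ge m$. Then $l^{2a_+-a_-}\le Cl^{\beta(1+a_+)}$ for arbitrarily small $l$. This contradicts (27). Hence $\mu=0$.

*Step 4: Convergence.* By Theorem 1, a subsequence satisfies $\hat u_h\rightsquigarrow(\hat u,0)$ and $\mathcal E_h(\hat u_h)\to\mathcal E_0(\hat u)=\inf\mathcal E_0$. Both terms of (1) are lower semicontinuous, so both converge. Thus $A\hat u_h\to A\hat u$ strongly, and Proposition 2 gives convergence in $L^1$. ∎

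### C. Proof of Theorem 3

The function $V(y)=\|y\|^2-\inf\mathcal E_0$ is a supremum of affine functions, and $0\le V(y)\le\|y\|^2$. It is therefore convex and continuous. By [24], it is Fréchet differentiable on a dense $G_\delta$ set. Let $y$ belong to this set.

Let $(u,\mu)$ minimize $\bar{\mathcal E}$, and let $u_n$ be given by Theorem 1 ii) with $h_n=0$. Then
$$V(y+z)\ge V(y)+2\langle z,Au_n\rangle-o(1)$$
uniformly in $z$. Differentiability forces $2Au_n\to\nabla V(y)$ in norm. By Proposition 2, $\mu=0$, and $u$ is determined by $2Au=\nabla V(y)$. Step 4 above completes the proof. ∎

## APPENDIX E
## PROOF OF THEOREM 4

*Step 1: The data.* Put $a=\sqrt2-1$ and $\gamma=a/(1+a)$. Let $F$ be a four-corner Cantor set of dimension $1+a$, lying within distance $1/8$ of the center of $\Omega$. Let $\mu_0$ be its natural probability measure, and let $d=\operatorname{dist}(\cdot,F)$. By self-similarity, for $0<s\le t$,
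$$\mu_0(B(x,t))\le Ct^{1+a},\qquad|\{d<s\}\cap B(x,t)|\le Cs^{1-a}t^{1+a}.\tag{31}$$

Let $r$ be $\tau-\Lambda d^\gamma$ multiplied by a smooth cutoff equal to 1 near $\bar\Omega$, and let $\mu=\delta\mu_0$. We shall choose $\Lambda$ large and then $\delta\le1$ small. Treating $\{d<2|z|\}$ and its complement separately, (31) gives
$$\|r(\cdot+z)-r\|_{L^2}^2\le C_\Lambda|z|^{2\gamma+1-a}=C_\Lambda|z|^{2(2-\sqrt2)}.$$
So $r\in H^\sigma$ for all $\sigma<2-\sqrt2$. In particular, $r=A^*y_0$ for some $y_0\in Y$. Moreover, $K*\mu\in H^\sigma_{\rm loc}$ for $2\sigma<\sqrt2$, since then $\iint|x-z|^{-2\sigma}d\mu\,d\mu<\infty$. The data $y=y_0+A\mu$ thus have the required smoothness.

Since $r=\tau$ on $F$,
$$\mathcal E_0(v)-\bar{\mathcal E}(0,\mu)=T(v):=\Phi_0(v)+\|A(v-\mu)\|^2-2\int rv .$$
By (9), it suffices to show that $T(v)>0$ for every $v\ge0$ of finite energy. By truncation and monotone convergence, (7) and (13)–(15) remain valid for such $v$, even if unbounded.

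*Step 2: Reduction to components.* Let $t$ be a median of $v$ on $\Omega$. By (4) and nonnegativity,
$$T(v)-T((v-t)_+)\ge-2\int(r+K*\mu)\min\{v,t\}\ge2t\Big(\Lambda\int_{\{v\ge t\}\cap\Omega}d^\gamma-C\Big).$$
This is nonnegative for large $\Lambda$. Since $T(0)>0$, we may assume that $S=\{v>0\}$ has area in $(0,1/2]$.

Split $S$ as in F5, and put $v_j=v1_{S_j}$ and $m_j=\int v_j$. Then $\sum\Phi_0(v_j)\le\Phi_0(v)$. As $|S_j|\le1/2$, we have $\operatorname{Per}(S_j)\le C\operatorname{Per}(S_j;\Omega)$. Hence $S_j$ lies in a disc of radius $C\Phi_0(v_j)$.

Following [18], smear the components: let $\tilde v=\sum\Pi_{l_j}*v_j$, with $l_j=(m_j/\delta)^{1/(1+a)}$. Two smeared components interact through $K_{l_i+l_j}\le K$, and the self-energy of each is at most $m_j^2/(2l_j)$. By (31), $(K-K_l)*\mu\le C\delta l^a$. Therefore
$$0\le\|A(\tilde v-\mu)\|^2\le\|A(v-\mu)\|^2-\sum_j\|Av_j\|^2+C\delta^{1/(1+a)}\sum_jm_j^{1+\gamma}.$$
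With $T_0(v)=\Phi_0(v)+\|Av\|^2-2\int rv$, this gives
$$T(v)\ge\sum_j\Big(T_0(v_j)-C\delta^{1/(1+a)}m_j^{1+\gamma}\Big).\tag{32}$$

*Step 3: One component.* We drop the index $j$ and prove that $T_0(v)\ge c\,m^{1+\gamma}$. Write
$$T_0(v)=\Gamma+2\Lambda\int d^\gamma v,\qquad\Gamma=\Phi_0(v)+\|Av\|^2-2\tau m .$$
Note that $\|Av\|^2\ge m^2/\sqrt2$. If $\Gamma\ge2\tau m$, then $\Gamma\ge c\max\{m,m^2\}$, and we are done. Otherwise, $m\le C$ and $S$ lies in a disc of radius $Cm$.

Let $M=\Theta/m$, where $\Theta$ is a large constant. Then $|\{v>M\}|\le m^2/\Theta$. Choose a disc $B$ concentric with $\Omega$, with radius in $(1/4,1/3)$, such that $\mathcal H^1(\partial B\cap\{v>M\})\le Cm/\Theta$. Let $v'=v1_{\{v>M\}\cap B}$ and $m'=\int v'$. By (13),
$$G(v')\le\Gamma+2\tau(m-m')+Cm/\Theta .$$
Next, average (14) for $v'$ over the lines that meet the disc of radius $Cm$. By (7) and (15),
$$G(v')\ge c\,m'^2/m-Cm/\Theta .$$
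For large $\Theta$, these two bounds give $\Gamma+4\tau(m-m')\ge cm$.

For small $\varepsilon$, we have $d\ge\varepsilon m$ outside $B$. By (31),
$$m-m'\le\int_{\{d\ge\varepsilon m\}}v+C\Theta\,\varepsilon^{1-a}m .$$
Hence there are $c,\varepsilon>0$, independent of $\Lambda$, such that
$$\Gamma+4\tau\int_{\{d\ge\varepsilon m\}}v\ge cm .$$
Put $\vartheta=\min\{1,\Lambda(\varepsilon m)^\gamma/(2\tau)\}$. Then $T_0(v)\ge\vartheta cm+(1-\vartheta)\Gamma$. This proves the claim if $\vartheta=1$ or $\Gamma\ge0$.

Suppose finally that $\vartheta<1$ and $\Gamma<0$. By (7), $v$ then has an edge on $\partial\Omega$. For large $\Lambda$, the condition $\vartheta<1$ makes $m$ so small that $d\ge1/4$ on $S$. Thus $\Lambda d^\gamma\ge2\tau$ on $S$, and $T_0(v)\ge2\tau m$. The claim holds in all cases.

For small $\delta$, (32) now gives $T(v)>0$, so $\mathcal E_0$ has no minimizer. By Theorem 1, an $L^1$ limit of estimates $\hat u_h$ would be such a minimizer. ∎
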